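# Near-Optimal Reductions of Large-Scale Bandits to KWIK and No-Regret Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Amin, Draief and Kearns reduce large-scale bandit problems to KWIK learning and fixed-state optimization. A don't-know bound of order $b\alpha^{-d}$ at accuracy $\alpha$ gives them regret growing as $T^{d/(d+1)}$. We determine how far this can be improved under Gaussian noise, up to logarithmic factors. If $d\ge2$ and the optimizer asks $Q$ queries, the best black-box reduction making $W$ subroutine calls per round has worst-case regret
$$b^{1/d}\,T^{1-1/d}+b^{1/(d+1)}\big(T/W^{1/Q}\big)^{d/(d+1)},$$
provided $W\gtrsim Q+\log T$ and $T\ge b\gtrsim\log(WT)$. If one-way functions exist, the exponent $d/(d+1)$ cannot be lowered in polynomial time even for explicitly described classes. If the KWIK learner is replaced by an online learner with logarithmic squared error, the optimal regret exponent is exactly $1-1/(3-(2/3)^Q)$.

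## 1. Introduction

We study multi-armed bandit (MAB) problems with too many states and actions to enumerate. Abernethy et al. (2013) solve such problems using two subroutines. One is a "Knows What It Knows" (KWIK) learner, which either predicts a payoff accurately or abstains. The other is an optimizer that finds a good action for a single state from approximate payoff queries. Their reduction answers the optimizer's queries with the learner's predictions, and plays any action on which the learner abstains. With about $\alpha^{-d}$ abstentions at accuracy $\alpha$, its regret is about $T^{d/(d+1)}$.

This reduction appears wasteful, since it learns the payoffs of the queried actions precisely even when those actions are plainly bad. Our main contribution is to determine the cost of avoiding that waste. All our lower bounds assume Gaussian noise and are worst-case over classes at a given horizon.

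We first give a reduction that learns the queried payoffs only coarsely and tries every way of completing the missing digits. For $d\ge2$ we prove a matching lower bound against all black-box reductions, in the parameter range stated in the abstract. Roughly, dividing the regret by $s$ takes $s^{Q(d+1)/d}$ calls per round, until the regret reaches $T^{1-1/d}$. The main difficulty is that a reduction may train the learner on fabricated data. Fabrication is powerful: for $d<2$, we show that it gives polylogarithmic regret.

We then replace KWIK learning by no-regret supervised learning with logarithmic squared error. The optimal regret becomes $T^{4/7},T^{14/23},T^{46/73},\ldots$ for $Q=1,2,3,\ldots$, up to logarithms. The upper bound is efficient, and the lower bound allows unlimited computation. KWIK learning with $d=2$ permits regret about $\sqrt T$ given enough calls, so these exponents measure the advantage of the stronger model.

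Several ingredients come from earlier work. Elimination with one estimator per accuracy level is due to Auer (2002). Inverse gap weighting is due to Abe & Long (1999) and Foster & Rakhlin (2020), and our second upper bound amounts to a bound on the decision-estimation coefficient of Foster et al. (2021). Poor actions that encode the location of a good one are a standard device. See in particular the tree construction of Hanneke & Wang (2024) and the NP-hardness result of Brukhim et al. (2025), which concern query complexity and tractability rather than regret exponents.

Regret of order $\sqrt T$ is known for bounded eluder dimension, using optimistic search over all actions (Russo & Van Roy, 2013), and efficiently for payoffs linear in the action (Zhu et al., 2022). For a general error-tolerant optimizer and a single state, Nie et al. (2023) obtain $\tilde O(Q^{1/3}T^{2/3})$. Hazan & Koren (2016) prove oracle lower bounds for full-information learning. To our knowledge, neither the trade-off above nor the sequence of exponents was known.

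## 2. Large-Scale Bandit Problems

**The Setting.** A problem consists of a state space $\mathcal X$, a finite action space $\mathcal A$, and a class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$. Nature fixes $f\in\mathcal F$ and states $x^1,\dots,x^T$, where $T\ge2$ is known. In round $t$ the algorithm sees $x^t$, plays $a^t$, and observes $f(x^t,a^t)$ plus independent $N(0,1)$ noise. Its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_a f(x^t,a)-f(x^t,a^t)\Big).$$
An action is *$\alpha$-optimal* if its payoff is within $\alpha$ of the maximum. Theorems 1 and 4 do not use the noise law, so they also cover the bounded noise in the KWIK protocol of Abernethy et al. Constants $c,C$ and those in $O(\cdot)$ may depend on $d$ only.

Suppose two adaptive experiments $P,P'$ differ only in the means of their Gaussian observations. Then $D=\mathrm{KL}(P\|P')$ is half the expected sum, under $P$, of the squared differences in means. For every event $E$,
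$$|P(E)-P'(E)|\le\sqrt{D/2},\tag{1}$$
$$P(E)+P'(E^c)\ge e^{-D}/2,\tag{2}$$
$$P(E)\log(1/P'(E))\le D+\log2.\tag{3}$$
These are Pinsker's inequality, the Bretagnolle–Huber inequality, and a consequence of data processing (see Lattimore & Szepesvári, 2020, Chapters 14–15).

**Example: Probes and Tickets.** Let $\mathcal X=[S]$ and $\epsilon\le1/8$. The actions are *probes* $i\in[Q]$ and *tickets* $w\in\{0,1\}^Q$. A known circuit $V(x,w)$ accepts at least one ticket in each state. A function in the class is specified by an accepted ticket $k_x$ for every state, called its *key*, and has
$$f(x,i)=\tfrac14+2\epsilon k_{x,i},\qquad f(x,w)=\tfrac34+\epsilon V(x,w).$$
A good ticket can be found by playing probes, which costs regret, or by searching, which costs time.

## 3. Assumptions: The Learner and the Optimizer

### 3.1. KWIK Learning

A KWIK learner (Li et al., 2011) is a map $\mathtt{KWIK}_{\alpha,\delta}(h,z)$ that returns a prediction of $f(z)$ or the symbol $\perp$. Here $z=(x,a)$, and the history $h$ lists the inputs and observations from earlier abstentions. A run is *honest* if each abstention on $z$ is followed by a fresh noisy observation of $f(z)$. Inputs may depend on the entire past.

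**Definition 1.** *Let $b\ge2$. A $(b,d)$-learner satisfies the following for all $\alpha\in(0,1]$ and $\delta\in(0,1/2]$. In every run it abstains at most*
$$B(\alpha,\delta)=b\,\alpha^{-d}\log\frac{b}{\alpha\delta}$$
*times. In an honest run with any $f\in\mathcal F$, all its predictions are $\alpha$-accurate with probability at least $1-\delta$.*

For $\alpha>1$ we use the learner that always predicts $0$.

**Example Revisited.** Any $J$ payoffs can be learned by averaging $\lceil2\alpha^{-2}\log(2J/\delta)\rceil$ observations of each. The number of abstentions is at most
$$3J\alpha^{-2}\log(2J/\delta).\tag{4}$$
In the example, ticket payoffs are computed from $V$. Probes are predicted as $1/4$ if $\alpha\ge2\epsilon$, and are averaged otherwise. If $d\ge2$ and $S=\lceil\epsilon^{2-d}\rceil$, then $J=SQ\le2^{d-1}Q\alpha^{2-d}$ whenever $\alpha<2\epsilon$. This gives an efficient $(3d2^dQ,d)$-learner.

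### 3.2. Optimization with Q Queries

We use the definition of Abernethy et al., keeping track of the number of queries.

**Definition 2.** *A $Q$-query optimizer is a deterministic procedure $\mathtt{Opt}_\alpha(x)$, defined for all $\alpha\in(0,1]$, that adaptively queries at most $Q$ actions and then outputs an action. For every $f\in\mathcal F$, if each query $a$ is answered within $\alpha$ of $f(x,a)$, the output is $\alpha$-optimal.*

Both our algorithms use the following construction. Fix a predictor $\hat f$ and positive integers $m_1,\dots,m_Q$. The *answer tree* runs $\mathtt{Opt}_\alpha(x)$ and, when its $i$th query is $a$, branches over the answers
$$\hat f(x,a)+(2j-m_i-1)\alpha,\qquad j=1,\dots,m_i.$$
The outputs at the leaves are called *candidates*.

**Lemma 1.** *Suppose $|\hat f(x,a)-f(x,a)|\le m_i\alpha$ for every $i$ and every $i$th query $a$ in the tree. Then some candidate is $\alpha$-optimal.*

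*Proof.* At each node, one of the listed answers is within $\alpha$ of the true payoff. Follow those answers to a leaf. □

**Example Revisited.** The optimizer queries all probes, rounds the answers to bits, and outputs the resulting ticket. If $\alpha<\epsilon$, it recovers $k_x$. If $\alpha\ge\epsilon$, every ticket is $\alpha$-optimal.

## 4. A Reduction That Trades Calls for Regret

Our reduction builds an answer tree from predictions that are $m$ times coarser than the optimizer requires. It then screens the candidates with increasingly accurate learners. A candidate reaches an accurate learner only if it is nearly optimal, so abstentions there are cheap.

**Algorithm 1** (parameters $m,\epsilon,\delta$)

Let $L=\lceil\log_2(1/\epsilon)\rceil$ and $\alpha_l=2^{-l}$. Maintain a coarse learner at accuracy $m\epsilon$ and a learner at each accuracy $\alpha_1,\dots,\alpha_L$, all with failure parameter $\delta$. Whenever a learner abstains on $(x^t,a)$, play $a$, give that learner the observation, and end the round. In round $t$:

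1. Build the answer tree of $\mathtt{Opt}_\epsilon(x^t)$ with every $m_i=m$, using the coarse learner as predictor. Let $\mathcal C_0$ be the set of candidates.
2. For $l=1,\dots,L$, ask learner $l$ about each action in $\mathcal C_{l-1}$. Let $\mathcal C_l$ contain those whose predictions are within $2\alpha_l$ of the largest.
3. Play any action in $\mathcal C_L$.

**Theorem 1.** *Let $d>1$, $T\ge b$ and $\beta=(b\log T)/T$. Given a $(b,d)$-learner, a $Q$-query optimizer and an integer $m\ge1$, Algorithm 1 with suitable $\epsilon,\delta$ makes $O((Q+\log T)m^Q)$ subroutine calls per round and satisfies*
$$R(T)/T=O\big(\beta^{1/d}+(\beta/m^d)^{1/(d+1)}\big).$$

*Proof.* Let $\epsilon$ be the larger of the two terms in the bound, and let $\delta=T^{-2}$. We may assume $\epsilon<1$. Since $\epsilon\ge1/T$, we have $L=O(\log T)$, and $B(\alpha,\delta)\le5\beta T\alpha^{-d}$ at every accuracy used. The tree has at most $m^Q$ leaves and $(Q+1)m^Q$ nodes, which gives the number of calls.

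All the learners run honestly. Suppose none fails. A round ending in step 1 costs at most $1$. In any other round, a best action $a^\circ$ of $\mathcal C_0$ is $\epsilon$-optimal by Lemma 1. At level $l$, no prediction exceeds that of $a^\circ$ by more than $2\alpha_l$. Hence $a^\circ$ survives, and every survivor has payoff within $4\alpha_l$ of it.

An abstention at level $l$ therefore costs at most $\epsilon+8\alpha_l$, and step 3 costs at most $5\epsilon$. Including the failure probability,
$$R(T)\le5\beta T(m\epsilon)^{-d}+40\beta T\sum_{l=1}^L\alpha_l^{1-d}+5\epsilon T+(L+1)\delta T.$$
The sum is $O(\epsilon^{1-d})$, so each term is $O(\epsilon T)$. □

### 4.1. No Faster General Reduction

**Definition 3.** *A black-box reduction with budget $W$ is a randomized algorithm that knows $\mathcal X,\mathcal A,T,b,d,Q$, and otherwise accesses the problem only through its payoffs and at most $WT$ calls. A call is one step of the optimizer, or one evaluation of $\mathtt{KWIK}_{\alpha,\delta}(h,z)$ on arguments of the reduction's choice.*

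Computation between calls is free. The reduction may copy or rewind learners, fabricate histories, and ask about future states.

**Theorem 2.** *Let $d\ge2$, $Q,W\ge1$ and $T\ge b\ge C\log(2WT)$. For every black-box reduction with budget $W$, there is a problem with a $(b,d)$-learner and a $Q$-query optimizer on which*
$$\frac{R(T)}T\ge c\left[\Big(\frac bT\Big)^{1/d}+\Big(\frac{b}{T\,W^{d/Q}}\Big)^{1/(d+1)}\right].$$

We prove the bound for each term separately. The first term is a standard statistical bound, proved in Appendix A.1. For the second, we use a version of the example with a new key in every round. The learner reveals the keys only after seeing data correlated with certain hidden signs. The optimizer ignores these signs, so finding keys by search does not help to fabricate such data.

**The problem.** Set
$$m=\lceil(128W)^{1/Q}\rceil\le129W^{1/Q},\qquad \epsilon=\frac1{16}\Big(\frac b{Tm^d}\Big)^{1/(d+1)},\qquad\eta=2m\epsilon.$$
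If $bm>T$, the second term of the theorem is $O(b/T)$ and is covered by the first. So assume $bm\le T$. Then $\eta=\frac18(bm/T)^{1/(d+1)}\le1/8$ and $b\eta^{-d}\ge\epsilon T$.

The states are $[T]$, presented in order. The actions are probes $i\in[Q]$ and tickets $w\in[m]^Q$. Draw keys $k_x\in[m]^Q$ and signs $\sigma_{x,i}\in\{\pm1\}$ independently and uniformly, and put
$$f(x,i)=\tfrac14+\sigma_{x,i}(\eta+2\epsilon k_{x,i}),\qquad f(x,w)=\tfrac34+\epsilon\,\mathbf 1[w=k_x].$$
Each probe payoff differs from $1/4$ by between $\eta$ and $2\eta$. Playing a probe costs at least $1/4$.

The class is $\{f\}$. It is hidden from the reduction, but the learner may depend on it. (Theorem 3 treats classes given explicitly.) The optimizer queries all probes and rounds $(|y-1/4|-\eta)/(2\epsilon)$ to the nearest element of $[m]$ for each answer $y$. It is correct as in the example, and it does not depend on $(\sigma,k)$.

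**The learner.** Let $c_0=2^{-d-10}/d$ and $\lambda=\lfloor c_0b\eta^{2-d}\rfloor$. For large enough $C$, we have $\lambda\ge24+2\log(WT)$.

For a history $h$ and a probe input $z$, let $Y_z$ be the sum of $y-1/4$ over the entries $(z,y)$ of $h$. Say that $h$ *passes* if
$$\sum_z\sigma_zY_z\ \ge\ \Big(2\lambda\sum_zY_z^2\Big)^{1/2}\ >\ 0.$$
By Hoeffding's inequality, a history chosen independently of $\sigma$ passes with probability at most $e^{-\lambda}$.

Put $\ell=8\log(16\lambda/(\alpha\delta))$, $n=\lceil2\ell/\alpha^2\rceil$ and $M=128\lambda n$. On $(h,z)$, the learner applies the first rule that fits.

1. If $z$ is a ticket input, return $f(z)$.
2. If $\alpha\ge2\eta$, return $1/4$.
3. If $|h|\ge M$, return $f(z)$ if $h$ passes and $1/4$ otherwise.
4. If $z$ occurs at least $n$ times in $h$, return the mean of its observations.
5. Return $\perp$.

**Lemma 2.** *For every $(\sigma,k)$, this is a $(b,d)$-learner.*

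*Proof.* Only $\alpha<2\eta$ needs an argument. In this case $\lambda\le c_02^{d-2}b\alpha^{2-d}$, and so $\ell\le8d\log(b/(\alpha\delta))$. The number of abstentions is at most $M\le384\lambda\ell\alpha^{-2}\le B(\alpha,\delta)$. We also have $\eta^2n\ge\ell/2$.

An honest run observes at most $M$ distinct inputs, each at most $n$ times. Index them by first appearance, and draw their noise from an $M\times n$ table of independent Gaussians. Except with probability $2Mne^{-\ell}$, the first $s$ entries of each row sum to at most $\sqrt{2s\ell}$ in absolute value, for every $s\le n$. Since $\ell^2e^{-\ell/2}\le3$,
$$2Mne^{-\ell}\le6912\,\lambda\alpha^{-4}e^{-\ell/2}\le\delta/2.$$
Outside this exceptional event, rule 4 is $\alpha$-accurate.

Let $(z_j,\xi_j)$ be the input and noise of the $j$th observation. Since $z_j$ is chosen before $\xi_j$, the variables $\sigma_{z_j}\xi_j$ are independent standard Gaussians. Extend this sequence with fresh Gaussians if the run ends early. Its first $M$ terms sum to at least $-\eta M/2$, except with probability $e^{-\eta^2M/8}\le e^{-8\lambda\ell}\le\delta/2$.

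Suppose neither exception occurs and $|h|=M$. Then $\sum_z\sigma_zY_z\ge\eta M/2$. If $z$ occurs $n_z\le n$ times, then $|Y_z|\le2\eta n_z+\sqrt{2n_z\ell}$. Therefore
$$2\lambda\sum_zY_z^2\le2\lambda(8\eta^2nM+4\ell M)\le32\lambda\eta^2nM=(\eta M/2)^2.$$
Thus $h$ passes, and rule 3 is exact. □

*Proof of Theorem 2.* Let $H=\lceil\lambda/(64\eta^2)\rceil$. Stop the run when the reduction plays its $H$th probe, before it sees the payoff. We compare the real experiment with two others. In the *locked* experiment, rule 3 always returns $1/4$. The *null* experiment is locked, and in addition every probe has mean $1/4$.

Let $U$ be the event that some call uses a passing history. The real and locked experiments can be coupled to agree unless $U$ occurs.

*Fabrication fails.* The null transcript is independent of $\sigma$, so $P_{\rm null}(U)\le WTe^{-\lambda}\le e^{-\lambda/2}$. The joint laws of $(\sigma,k)$ and the transcript satisfy
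$$\mathrm{KL}(P_{\rm locked}\|P_{\rm null})\le2\eta^2(H-1)\le\lambda/32.$$
By (3), $P_{\rm locked}(U)\le1/16+(2\log2)/\lambda\le1/8$.

*Search fails.* Work in the locked experiment, and let $K=m^Q\ge64(W+1)$. A *guess* for state $x$ is a learner call on a ticket input $(x,w)$, or the play of a ticket in round $x$. Count only guesses made before the payoff of round $x$ is seen, up to the first correct one. There are at most $(W+1)T$ guesses in all.

Before that payoff is seen, the transcript depends on $k_x$ only through the outcomes of these guesses. So $k_x$ is conditionally uniform over the tickets not yet excluded, and each of the first $\lceil K/2\rceil$ guesses for $x$ succeeds with conditional probability at most $2/K$. At most $2(W+1)T/K$ states receive more guesses than this.

The expected number of states with a correct guess is thus at most $4(W+1)T/K\le T/16$. By Markov's inequality, that number reaches $T/2$ with probability at most $1/8$.

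*Conclusion.* With probability at least $3/4$, the real stopped run has correct guesses in fewer than $T/2$ states. It then either plays $H$ probes, or completes all rounds and loses at least $\epsilon$ in half of them. Since $H\ge cb\eta^{-d}\ge c\epsilon T$, the expected regret is at least
$$\tfrac34\min\{H/4,\ \epsilon T/2\}=\Omega(\epsilon T).$$
Some fixed $(\sigma,k)$ has regret at least this average. □

**Corollary 1.** *Under the assumptions of Theorem 2, if also $W\ge C(Q+\log T)$, its bound is attained within a factor $O(\log T)$.*

*Proof.* Apply Theorem 1 with $m=\lfloor(W/(C(Q+\log T)))^{1/Q}\rfloor=\Omega(W^{1/Q}/\log T)$. □

When $Q\ge\log T$ and $W$ is polynomial in $T$ and $Q$, the quantity $W^{1/Q}$ is bounded. The rate in Corollary 2 of Abernethy et al. is then optimal up to logarithms. Their exponent also resists algorithms that can inspect the class.

**Theorem 3.** *Fix a rational $d\ge2$, a constant $\kappa>0$ and a polynomial $p$. Consider probes-and-tickets problems with $S=\lceil\epsilon^{2-d}\rceil$, which have efficient $(O(Q),d)$-learners and efficient $Q$-query optimizers. Suppose an algorithm, given $T$ and the description $\pi=(\epsilon,V)$, runs in time $\mathrm{poly}(|\pi|,T)$ and always guarantees*
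$$R(T)\le p(|\pi|)\,T^{d/(d+1)-\kappa}.$$
*Then one-way functions do not exist. If $d=2$, then $\mathrm{NP}=\mathrm{RP}$.*

The restriction $d\ge2$ is necessary under Gaussian noise.

**Proposition 1.** *If $0<d<2$ and $T\ge b$, a black-box reduction with $\mathrm{poly}(T,Q)$ calls achieves $R(T)=O((b\log T)^{2/(2-d)})$.*

Both proofs are in the Appendix.

## 5. Replacing KWIK by No-Regret Learning

Algorithm 1 can inspect an enormous answer tree without incurring regret, because a KWIK learner flags its own uncertainty. An ordinary online learner does not, so its predictions must be checked by playing. The size of the tree now matters statistically.

**Setting.** An *online learner with error $b$* produces a predictor $\hat f^t:\mathcal X\times\mathcal A\to[0,1]$ before each round, using all earlier observations. For every $f\in\mathcal F$ and all adaptively chosen inputs $z^t$, it guarantees
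$$\mathbb E\sum_{t=1}^T\big(\hat f^t(z^t)-f(z^t)\big)^2\le b.$$
Every finite class has such a learner with $b=9\log|\mathcal F|$ (Appendix A.4). Write
$$\rho=(3/2)^Q,\qquad r_Q=\frac1{3-1/\rho}.$$

**Reduction to No-Regret Learning.** A level of the tree with $K$ nodes must share its exploration among them, so each prediction there is checked $\sqrt K$ times less accurately. The branching factor must grow by the same amount. The next level then has about $K^{3/2}$ nodes, which explains $\rho$.

**Algorithm 2** (parameter $\epsilon<1$)

Let $\mu=\epsilon^{-1/(2\rho)}$, $K_0=1$, $m_i=\lfloor\mu\sqrt{K_{i-1}}\rfloor$ and $K_i=m_iK_{i-1}$. The *scales* are $\epsilon,2\epsilon,\dots,2^{L-1}\epsilon$, where $L=\lceil\log_2(1/\epsilon)\rceil$. In round $t$, with $\hat f=\hat f^t(x^t,\cdot)$:

1. For each scale $\alpha$, build the answer tree of $\mathtt{Opt}_\alpha(x^t)$ with branching factors $m_i$. Give each of its $i$th queries probability $\epsilon^2/(4Q\alpha K_{i-1})$.
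2. Let $\mathcal C$ be the set of candidates from all scales. Let $\hat a$ maximize $\hat f$ on $\mathcal C$, and put $\Delta_a=\hat f(\hat a)-\hat f(a)$. Give each $a\in\mathcal C$ probability $\epsilon/(2|\mathcal C|(\epsilon+\Delta_a))$, and give all remaining probability to $\hat a$.
3. Sample an action, play it, and update the learner.

Probabilities add when an action appears more than once. Step 1 assigns at most $\epsilon/2$ in total, and the formula in step 2 assigns at most $1/2$, so the distribution is well defined.

**Theorem 4.** *Given an online learner with error $b\ge1$ and a $Q$-query optimizer, Algorithm 2 with suitable $\epsilon$ makes $O(Q\sqrt T\log T)$ subroutine calls per round and satisfies*
$$\frac{R(T)}T=O\left(\Big(\frac{(Q+\log T)\,b}{T}\Big)^{r_Q}\right).$$

*Proof.* From $K_i\le\mu K_{i-1}^{3/2}$ we get $K_Q\le\mu^{2(\rho-1)}=1/(\epsilon\mu^2)$. Also $m_i^2\ge\mu^2K_{i-1}/4$.

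Fix a round and suppress its state. Let $e=f-\hat f$, and let $v$ be the expectation of $e(a)^2$ under the sampling distribution. Let $a^\circ$ be a best action in $\mathcal C$, and let $g=\max_af(a)-f(a^\circ)$.

We first bound $g$. If $g>\epsilon$, some scale satisfies $\alpha<g\le2\alpha$. No candidate is $\alpha$-optimal, so by Lemma 1 some $i$th query $a$ at that scale has $|e(a)|>m_i\alpha$. Hence
$$v\ge\frac{\epsilon^2m_i^2\alpha}{4QK_{i-1}}\ge\frac{\alpha(\epsilon\mu)^2}{16Q}.$$
In all cases, then, $g\le\epsilon+32Qv/(\epsilon\mu)^2$.

Next let $q(a)$ be the total probability given to $a$ in step 2. Since $f(a^\circ)-f(a)=\Delta_a+(e(a^\circ)-\Delta_{a^\circ})-e(a)$,
$$\sum_aq(a)\big(f(a^\circ)-f(a)\big)\le\sum_aq(a)\Delta_a+\big(e(a^\circ)-\Delta_{a^\circ}\big)_++\sqrt v.$$
The first term is at most $\epsilon/2$, and the last is at most $\epsilon+v/(4\epsilon)$. For the middle term, $v\ge q(a^\circ)e(a^\circ)^2$ gives
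$$|e(a^\circ)|\le\sqrt{2|\mathcal C|v(\epsilon+\Delta_{a^\circ})/\epsilon}\le\epsilon+\Delta_{a^\circ}+\frac{|\mathcal C|v}{2\epsilon}.$$
The three terms total at most $5\epsilon/2+|\mathcal C|v/\epsilon$, where $|\mathcal C|\le L/(\epsilon\mu^2)$.

Adding $g$ and the cost $\epsilon/2$ of step 1, the expected regret of the round is at most $4\epsilon+(32Q+L)v/(\epsilon\mu)^2$. Summing over rounds,
$$R(T)\le4\epsilon T+(32Q+L)\,b\,\epsilon^{-(2-1/\rho)}.$$
Take $\epsilon=((Q+\log T)b/T)^{r_Q}$. The claim is trivial if $\epsilon\ge1$. Otherwise $\epsilon\ge T^{-1/2}$ gives $L=O(\log T)$ and the regret bound. The trees have at most $L(Q+1)/\epsilon$ nodes in total, which gives the number of calls. □

Theorem 2 of Abernethy et al. says that no-regret supervised learning does not suffice for efficient MAB learning. The optimizer in its proof, however, reads a payoff to exponential precision. Theorem 4 shows that the obstruction disappears when an efficient optimizer tolerates errors as in Definition 2.

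**Impossibility Result.** What remains is an unconditional gap in rates.

**Theorem 5.** *There are absolute constants $c,C>0$ such that the following holds for all $Q\ge1$ and $T\ge b\ge C\log T$. Some finite class has a $Q$-query optimizer and an online learner with error $b$, yet every algorithm, even with knowledge of the class and unlimited computation, has worst-case regret satisfying*
$$\frac{R(T)}T\ge c\Big(\frac b{T\log T}\Big)^{r_Q}.$$

*Proof.* We first treat one state presented $N\le T$ times. Put
$$\epsilon=N^{-r_Q}/256,\qquad\mu=\epsilon^{-1/(2\rho)},\qquad K^*=\mu^{2(\rho-1)}=1/(\epsilon\mu^2).$$
Let $K_0=1$, $m_i=\lceil\mu\sqrt{K_{i-1}}\rceil$ and $K_i=m_iK_{i-1}$. Let $q$ be the first index with $K_q\ge K^*$. Since $K_i\ge\mu K_{i-1}^{3/2}$, we have $1\le q\le Q$. For $i\le q$,
$$m_i\le2\mu\sqrt{K_{i-1}}\le2\mu\sqrt{K^*}=2\epsilon^{-1/2}.$$
Consequently $2\le K_q\le2\epsilon^{-3/2}\le8192\,T$.

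The actions are the nodes of a tree with branching factors $m_1,\dots,m_q$. A function is specified by a leaf $k=(k_1,\dots,k_q)$, as follows.

- The internal node $(k_1,\dots,k_{i-1})$ pays $2\epsilon k_i\le4\sqrt\epsilon\le1/4$. Other internal nodes pay $0$.
- Leaf $k$ pays $1/2+\epsilon$. Other leaves pay $1/2$.

The optimizer descends from the root, rounding each answer to the nearest valid child. It reaches $k$ if $\alpha<\epsilon$, and every leaf is $\alpha$-optimal otherwise.

Draw $k$ uniformly. Stop the algorithm at its $\lceil\epsilon N\rceil$th play of an internal node, before it sees the payoff. Let $P_k$ be the law of the stopped run. Let $P_0$ be its law when all internal nodes pay $0$ and all leaves pay $1/2$.

A fixed node at depth $i-1$ lies on the path to $k$ with probability $1/K_{i-1}$. Averaged over $k$, an observation there contributes at most $(2\epsilon m_i)^2/(2K_{i-1})\le8\epsilon^2\mu^2$ to $\mathrm{KL}(P_0\|P_k)$. An observation at a leaf contributes $\epsilon^2/(2K_q)\le\epsilon^3\mu^2/2$. At most $\epsilon N$ observations are at internal nodes, so
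$$\mathbb E_k\,\mathrm{KL}(P_0\|P_k)\le9N\epsilon^3\mu^2=9N\epsilon^{1/r_Q}\le9/256^2.$$

Let $G_k$ be the event that the run is not stopped and plays leaf $k$ more than $N/2$ times. These events are disjoint, so $\mathbb E_kP_0(G_k)\le1/2$. By (1) and Jensen's inequality, $\mathbb E_kP_k(G_k)\le0.51$. Outside $G_k$ the regret is at least $\epsilon N/4$. The expected regret is therefore at least $\epsilon N/9$.

Now take $C=126$ and $S=\lfloor b/(C\log T)\rfloor$ states, each with its own independent leaf. Present each state for $N=\lfloor T/S\rfloor$ consecutive rounds, and fill any remaining rounds arbitrarily. Then $9\log|\mathcal F|\le9S\log(8192\,T)\le b$, so the required learner exists. Earlier blocks are independent of the current leaf, so the one-state bound applies to every block. Hence $R(T)\ge\epsilon T/18$, where $\epsilon\ge(S/T)^{r_Q}/256$. □

## A. Appendix

### A.1. The First Term of Theorem 2

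Let $\epsilon=\frac12(b/T)^{1/d}$ and $S=\lfloor T\epsilon^2/(3d)\rfloor$. Since $T\epsilon^2\ge b/4$, we have $1\le S\le T$ for large enough $C$. Each of $S$ states has two actions, paying $1/2$ and $1/2+\sigma_x\epsilon$, where the signs $\sigma_x$ are arbitrary. One query to the second action gives an optimizer.

The learner predicts $1/2$ on the first action, and on both actions if $\alpha\ge\epsilon$. Otherwise it averages. For $\alpha<\epsilon$ we have $S\le b\alpha^{2-d}/(3d)$, so (4) shows that it is a $(b,d)$-learner.

Draw the signs uniformly and present the states cyclically. Each state appears at most $12d/\epsilon^2$ times, so flipping one sign changes the law of the run by KL divergence at most $24d$. By (2), each round's action is wrong with probability at least $e^{-24d}/4$. Thus $R(T)=\Omega(\epsilon T)$. The subroutines do not depend on the signs, so calls to them do not help. □

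### A.2. Proof of Theorem 3

We use Rompel's theorem (1990). If one-way functions exist, there is an efficient signature scheme, with deterministic verification, such that no polynomial-time algorithm with a signing oracle can sign an unqueried message with non-negligible probability.

Let $n$ be a size parameter and let $V$ have size polynomial in $n$. Take $\epsilon=n^{-j}$ and $T=\lceil\epsilon^{-(d+1)}\rceil$. For a sufficiently large constant $j$ and all large $n$, the assumed guarantee gives $R(T)\le\epsilon^{-d}/100$. Present the states cyclically, and choose a state $x^*$ uniformly without telling the algorithm.

A state in which no accepted ticket is played contributes regret at least $\epsilon T/(2S)\ge\epsilon^{-d}/(2S)$. Hence an accepted ticket is played in $x^*$ with probability at least $0.98$. The expected number of probes played in $x^*$ is at most $4R(T)/S\le0.04\,\epsilon^{-2}$.

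Change the means of the probes in $x^*$ to $1/4$. The KL divergence from the original experiment to the changed one is at most $2\epsilon^2\cdot0.04\,\epsilon^{-2}=0.08$. By (1), an accepted ticket is still played in $x^*$ with probability at least $0.78$. The changed experiment can be simulated in polynomial time without knowing $k_{x^*}$.

Now let $V(x,w)$ verify a signature $w$ on the message $x$, written as an $n$-bit string. Obtain the keys for $x\ne x^*$ from the signing oracle. The simulation forges a signature on $x^*$, so one-way functions do not exist.

If $d=2$, then $S=1$ and the simulation needs no keys. It finds a satisfying assignment of any satisfiable circuit with probability at least $0.78$, so $\mathrm{NP}=\mathrm{RP}$. □

### A.3. Proof of Proposition 1

Let $\delta=T^{-3}$, $b'=6b\log T$ and $\alpha_0=(Cb')^{-1/(2-d)}$. The claim is trivial if $\alpha_0\le1/T$. Otherwise let $\alpha_j=2^{-j}\alpha_0$, and let $L$ be the first index with $\alpha_L\le1/T$. Then $B(\alpha_j,\delta)\le b'\alpha_j^{-d}$ for $j\le L$, and for large enough $C$,
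$$\sum_{j=1}^L\alpha_{j-1}^2B(\alpha_j,\delta)\le4b'\sum_{j\ge1}\alpha_j^{2-d}\le1.\tag{5}$$

Maintain one learner at each accuracy, and run $\mathtt{Opt}_{\alpha_L}(x^t)$ in round $t$. To answer a query $z$, consult learners $L,L-1,\dots,0$ until one predicts.

- If learner $L$ predicts, pass its prediction to the optimizer.
- If the first prediction $\hat y$ comes from a learner $j<L$, draw $y\sim N(\hat y,1)$, give it to the learners that abstained, and repeat the query.
- If all abstain, play the queried action, give them all the observation, and end the round.

If the optimizer finishes, play its output. Each repetition uses an abstention of learner $L$, so the number of calls is polynomial.

Compare this with an ideal process in which fabricated observations have mean $f(z)$, and stop both at the first inaccurate prediction. In the ideal process all runs are honest, so the failure probability is at most $(L+1)\delta$.

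Before stopping, an observation fabricated from learner $j$ has bias at most $\alpha_j$ and uses an abstention of learner $j+1$. By (5), the biases $u_s$ satisfy $\sum_su_s^2\le1$. The likelihood ratio of the real process to the ideal one is $\Lambda=\exp\sum_s(u_s\xi_s-u_s^2/2)$, where $\xi_s$ is the ideal noise. Since $\exp\sum_s(2u_s\xi_s-2u_s^2)$ has mean one, $\mathbb E\Lambda^2\le e$.

By Cauchy–Schwarz, the real failure probability is at most $\sqrt{e(L+1)\delta}=O(1/T)$. Therefore
$$R(T)\le B(\alpha_0,\delta)+\alpha_LT+O(1)=O\big((b\log T)^{2/(2-d)}\big).\qquad\square$$

### A.4. Online Learning of a Finite Class

We include the standard exponential-weights argument. Give $g\in\mathcal F$ the weight $w_g=\exp(-\frac14\sum_{s<t}(y^s-g(z^s))^2)$, and let $\hat f^t$ be the weighted mean of the class.

If $u=g(z^t)-f(z^t)$, round $t$ multiplies $w_g/w_f$ by a factor with conditional expectation $e^{-u^2/8}\le1-u^2/9$. By Jensen's inequality, the potential $\log\sum_gw_g/w_f$ falls in conditional expectation by at least $(\hat f^t(z^t)-f(z^t))^2/9$. It starts at $\log|\mathcal F|$ and is never negative, so the total expected squared error is at most $9\log|\mathcal F|$. □
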